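# The best possible rate for the convergent Indian buffet process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by tuning the convergent Indian buffet process (CIBP) in a sparse factor model with $n$ observations, $p$ variables, $s$ relevant variables and up to $k$ factors. We construct a covariance matrix around which the posterior cannot contract in spectral norm faster than $\sqrt{sk\log p/n}$, which is $\sqrt k$ times the minimax rate. One matrix works for a broad class of Indian buffet priors, whose hyperparameters may depend on $n,p,s$ and $k$. With fixed hyperparameters, the posterior contains a nonexistent factor whose strength is of the same order as that of the true ones. We also show that every prior in the class needs an eigengap of order $\sqrt{sk\log p/n}$ to count the factors. Suitable CIBPs attain both bounds.

## 1 Introduction

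In this paper, we prove lower bounds for the CIBP of Ohn (2022), a variant of the Indian buffet process (IBP) of Griffiths and Ghahramani (2005) whose expected number of features stays bounded. Ohn uses it as a prior on the zero pattern of a loading matrix and reports, in a simulation with four factors, that it avoids the superfluous factors produced by the IBP. We ask how far this improvement can be taken when the number of factors is large.

The minimax rate for the covariance matrix in spectral norm is $\sqrt{s\log p/n}$, whatever the number of factors. The eigengap needed to count the factors has the same order (Cai et al., 2015). Most Bayesian guarantees deteriorate as the number of factors grows and are known to be optimal only when it is bounded (Pati et al., 2014; Ohn and Kim, 2022; Bhattacharya and Bhattacharya, 2026). For a prior that selects whole rows, Ohn et al. (2024) obtain $\sqrt{sk\log p/n}$ in both problems. Xie et al. (2019) reach the minimax rate with another row-wise prior when the rank is known, the factors are strong and $k\log n\lesssim\log p$. To our knowledge, it was not known whether the dependence on $k$ is real for Indian buffet priors.

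We show that it is real and that the unavoidable loss is exactly of order $\sqrt k$. In regression, entrywise penalties are known to be suboptimal under group sparsity (Lounici et al., 2011). A factor model is different, because the posterior may rotate the loadings and add any number of columns. A missing direction, for instance, can be supplied by one new column with $s$ entries. Our example rests on the fact that *removing* a direction can cost order $sk$ entries. The resulting error lies in the covariance matrix itself. It therefore differs from the spurious columns that Frühwirth-Schnatter et al. (2025) remove by post-processing.

### 1.1 Admissible buffet priors

Let $\nu$ be a measure on $(0,1)$, and let $\theta_1,\theta_2,\dots$ be the points of a Poisson process with intensity $\nu$. Given these points, the entries of a loading matrix $B$ with $p$ rows are independent. An entry of column $j$ is zero with probability $1-\theta_j$ and is otherwise drawn from a slab density. The slab is fixed, bounded, continuous and positive, as are the normal and Laplace densities. We write $K^+$ for the number of nonzero columns.

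**Definition 1 (Admissible measure).** Fix $A\ge3$. A measure $\nu$, which may depend on $n,p,s,k$, is *admissible* if

1. $\nu(d\theta)=\theta^sh(\theta)\,d\theta$ with $h$ nonincreasing;
2. $0<\mathsf EK^+=\int\{1-(1-\theta)^p\}\,d\nu\le s\log p$;
3. $\int\theta^2(1-\theta)^{p-1}d\nu\ge p^{-A}\int\theta(1-\theta)^{p-1}d\nu$.

In the restaurant analogy, the last condition says that customer $p+1$ takes a dish tried only once before with probability at least $p^{-A}$.

The process $\mathrm{CIBP}(\gamma,\alpha,\kappa)$ corresponds to $\nu=\gamma\,\mathrm{Beta}(\alpha,\kappa+1)$. It is admissible whenever
$$0<\gamma\le s\log p,\qquad 0<\alpha\le s+1,\qquad 0\le\kappa\le p^A/2 .$$
The two-parameter IBP has a density of the form $\omega\theta^{-1}(1-\theta)^\kappa$. It is admissible for $0<\omega\le s/2$ and the same range of $\kappa$. Since $s\to\infty$ below, all fixed hyperparameters are covered. So are arbitrarily small values of $\gamma$ and $\omega$, which penalize additional factors arbitrarily heavily.

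### 1.2 Organization

Section 2 states the lower bounds and the matching upper bounds. Section 3 constructs the example and states the rigidity property behind it. Sections 4 and 5 contain the proofs, and Section 6 gives concluding remarks.

### 1.3 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_0$ counts nonzero entries. We write $\lambda_j$ for the $j$-th largest eigenvalue and $e_j$ for the $j$-th standard basis vector. The compression of a symmetric matrix $Z$ to a subspace with orthonormal basis $V$ is $V^\top ZV$. Unlabelled constants $c,C>0$ may change from line to line.

## 2 Rates in the sparse factor model

In this section, we state the main results. They are proved in Section 5.

### 2.1 Model and benchmark

The data $Y=(Y_1,\dots,Y_n)$ are modelled as independent $\mathrm N_p(0,\Sigma)$ vectors with
$$\Sigma=BB^\top+\sigma^2I .$$
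Under the prior $\Pi$, the matrix $B$ is as in Section 1.1 and $\sigma^2$ is independent of it. The law of $\sigma^2$ is a fixed inverse gamma distribution or the point mass at $1$.

Let $\mathcal C(\zeta)$ consist of the matrices $\Sigma_0=I+B_0B_0^\top$ such that $B_0$ has at most $s$ nonzero rows, its rank $k_0$ is at most $k$, and the nonzero eigenvalues of $B_0B_0^\top$ lie in $[\zeta,1]$. Put
$$\epsilon_n=\sqrt{\frac{sk\log p}{n}} .$$

**Assumption 1.** As $n\to\infty$, we have $k\to\infty$, $k\le s\le p^{c_*}$, $n\le p^A$ and $\epsilon_n\le c_*$. Here $c_*>0$ is a sufficiently small constant depending only on $A$.

This assumption is in force throughout. The constants in the theorems depend only on $A$.

Theorem 1 of Cai et al. (2015) gives an estimator whose expected squared spectral error over $\mathcal C(0)$ is $O(s\log p/n)=O(\epsilon_n^2/k)$. Thresholding its eigenvalues recovers $k_0$ over $\mathcal C(\zeta)$ as soon as $\zeta\gg\epsilon_n/\sqrt k$.

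### 2.2 Estimation of the covariance matrix

**Theorem 2.1.** *There are a constant $\underline c>0$ and matrices $\Sigma_*\in\mathcal C(\underline c\epsilon_n)$ such that*
$$\sup_{\nu\ \mathrm{admissible}}\ \mathsf E_{\Sigma_*}\Pi\big(\|\Sigma-\Sigma_*\|\le\underline c\epsilon_n\mid Y\big)\to0 .$$
*The same holds if $\nu$ is given any hyperprior supported on admissible measures.*

In particular, let $n$ be a large constant multiple of $sk\log p$. Then the minimax error tends to zero, while every admissible posterior is inconsistent. For $k\asymp s$, these priors need $n\gg s^2\log p$ observations where $n\gg s\log p$ would suffice.

### 2.3 Estimation of the number of factors

The prior expected number of columns with a prescribed support of size $m$ is
$$w_m=\int\theta^m(1-\theta)^{p-m}\,d\nu .$$
The next theorem describes the error made by the posterior unless $w_1$ is extremely small.

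**Theorem 2.2.** *Let $\Sigma_*$ and $\underline c$ be as in Theorem 2.1, and let $k_0=\operatorname{rank}(\Sigma_*-I)$. There is $c_w>0$ such that, uniformly over admissible $\nu$ with $w_1\ge p^{-c_wsk}$,*
$$\mathsf E_{\Sigma_*}\Pi\big(\lambda_{k_0+1}(BB^\top)\ge\underline c\epsilon_n\mid Y\big)\to1 .$$

A CIBP with fixed hyperparameters has $w_1\asymp p^{-1-\alpha}$, so the theorem applies to it. All nonzero eigenvalues of $\Sigma_*-I$ are of order $\epsilon_n$. The additional factor is thus comparable to the true ones.

A heavier penalty on columns makes the posterior miss real factors instead, which leads to a bound for the whole class.

**Theorem 2.3.** *With the same constant $\underline c$,*
$$\sup_{\nu\ \mathrm{admissible}}\ \inf_{\Sigma_0\in\mathcal C(\underline c\epsilon_n)}\mathsf E_{\Sigma_0}\Pi\big(K^+=k_0\ \text{ or }\ \operatorname{rank}B=k_0\mid Y\big)\to0 .$$

### 2.4 Attainment by the CIBP

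Both lower bounds have the right order, and the CIBP family is optimal among admissible priors.

**Theorem 2.4.** *There are constants $\overline C$ and $C_\gamma$ with the following properties.*

*(i) Under $\mathrm{CIBP}(1,1,p^2)$,*
$$\sup_{\Sigma_0\in\mathcal C(0)}\mathsf E_{\Sigma_0}\Pi\big(\|\Sigma-\Sigma_0\|>\overline C\epsilon_n\mid Y\big)\to0 .$$

*(ii) Under $\mathrm{CIBP}(p^{-C_\gamma sk},1,p^2)$,*
$$\inf_{\Sigma_0\in\mathcal C(\overline C\epsilon_n)}\mathsf E_{\Sigma_0}\Pi\big(K^+=k_0\mid Y\big)\to1 .$$

## 3 Construction

In this section, we build a sparse loading matrix with one direction that is expensive to remove. The proofs are deferred to Section 4.

### 3.1 A sparse loading matrix

Let $\bar e=q^{-1/2}(1,\dots,1)^\top\in\mathbb R^q$. For a set $T$ of rows, $G_T$ denotes the corresponding submatrix of $G$.

**Proposition 3.1.** *There are an absolute integer $C_0$ and an absolute constant $C$ such that, for all large $q$ and all $t\ge C_0q$, some $t\times q$ matrix $G$ with $G\bar e=0$ has the following properties.*

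* **(G1)** *$\|u\|/2\le\|Gu\|\le\|u\|$ for $u\perp\bar e$, and $\|G_T\|^2\le C(q/t+\sqrt{|T|/t})$ for every $T$.*
* **(G2)** *Every $u\in\mathbb R^q$ can be written as $u=ae_j+a'\bar e+u'$ in such a way that at least $0.7t$ entries of $Gu$ have absolute value at least $\|u'\|/(600\sqrt t)$.*
* **(G3)** *Every column of $G$ has at most $(1/2+q^{-1/3})t$ nonzero entries. For every $\eta\ge q^{-1/3}$, it has at least $(1/2-2\eta)t$ entries of absolute value at least $\eta/\sqrt t$.*

Property (G2) is a quantitative form of a principle from dictionary learning: the sparsest vectors in the span of a sparse random matrix are multiples of its columns (Spielman et al., 2012).

Take $t$ to be a multiple of $q$, and split $t$ further rows into $q$ equal blocks. Let $J$ be the $t\times q$ matrix whose $j$-th column is $\sqrt{q/t}$ times the indicator of block $j$. For $\delta\in(0,1]$, define
$$F=\begin{pmatrix}G\\ \delta J\end{pmatrix}=(f_1,\dots,f_q),\qquad x=\frac1{\sqrt t}\begin{pmatrix}0_t\\ 1_t\end{pmatrix}.$$
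Then $F\bar e=\delta x$ and $F^\top x=\delta\bar e$. Removing the direction $x$ gives
$$\Phi=FF^\top-\delta^2xx^\top=F(I-\bar e\bar e^\top)F^\top .$$
This matrix has rank $q-1$, its nonzero eigenvalues lie in $[1/4,2]$, and $\Phi x=0$.

For the theorems of Section 2 we take
$$q=\min\{k,\lfloor s/(2C_0)\rfloor\},\qquad t=q\lfloor s/(2q)\rfloor .$$
Thus $q\to\infty$, $t\ge C_0q$, $2t\le s$ and $sk/(16C_0)\le tq\le sk$. Padding $\Phi$ with zeros, we set
$$\Sigma_*=I+\mu\Phi,\qquad\mu=c_0\epsilon_n . \tag{3.1}$$
The constants $\delta$ and $c_0$ are chosen in Section 5.3.

### 3.2 Rigidity

The matrix $F$ has about $tq/2$ nonzero entries. The next proposition shows that an approximate factorization of $FF^\top$ cannot be much sparser, and that it retains the direction $x$ unless it is denser by a fixed proportion. The number of columns is not prescribed.

**Proposition 3.2.** *Fix $\delta\in(0,1]$ and $D,H\ge1$. Let $\mathcal B$ be the set of matrices $B$ with $2t$ rows and no zero column such that $\|B\|_0\le Htq$ and $\|BB^\top-FF^\top\|_F\le D$.*

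*(i) For every $\eta\in(0,0.1]$ and all large $q$, each $B\in\mathcal B$ has at least $(1-\eta)q$ columns with at least $(1/2-3\eta)t$ nonzero entries.*

*(ii) There is $\xi=\xi(\delta,D,H)>0$ such that, for all large $q$ and all $B\in\mathcal B$,*
$$\sum_b(\|b\|_0-1)\le(1/2+\xi)tq\quad\Longrightarrow\quad\|B^\top x\|\ge\delta/2,$$
*where the sum runs over the columns of $B$.*

This explains the rate. Keeping the false direction costs order $n\mu^2$ in log-likelihood. Removing it takes order $sk$ more entries, each of which costs order $\log p$ in log prior mass. The two costs balance at $\mu\asymp\epsilon_n$.

## 4 Proofs for Section 3

### 4.1 Proof of Proposition 3.1

Let $R$ be a uniformly random subset of $\{1,\dots,q\}$. Let $P_R$ be the orthogonal projection onto the vectors that are supported on $R$ and sum to zero. Let $X$ be the image under $P_R$ of an independent standard normal vector. We take the rows of $G$ to be independent copies of $X/\sqrt t$, so that $G\bar e=0$.

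*Property (G1).* We have $\mathsf Ee^{u^\top X}\le e^{\|u\|^2/2}$. By symmetry, $\mathsf EXX^\top=c_q(I-\bar e\bar e^\top)$ with $c_q\to1/2$. For $m$ independent copies of $X$, the sample second moment matrix is within
$$C\max\big\{\sqrt{(q+y)/m},\ (q+y)/m\big\}$$
of its mean in spectral norm, with probability at least $1-2e^{-y}$ (Vershynin, 2018, Theorem 4.6.1). Taking $m=t$, $y=q$ and $C_0$ large gives the first claim. For the second, take $m=|T|$ and $y=q+2m\log(et/m)$, apply a union bound over $T$, and use $z\log(e/z)\le2\sqrt z$ on $(0,1]$. The total failure probability is $O(e^{-q})$.

*Property (G2).* Subtract a multiple of $\bar e$ from $u$ so that zero is a median of its entries. Let $u_j$ be an entry of largest absolute value and put $u'=u-u_je_j$. The case $u'=0$ is trivial, so assume $\|u'\|=1$. We claim that
$$\mathsf P\Big(\sum_{i\in R}u_i^2\ge1/9\Big)\ge3/4 .$$
If some $|u_i'|\ge1/3$, it is enough that $R$ contains $i$ or $j$. Otherwise $\sum_{i\in R}(u_i')^2$ has mean $1/2$ and variance at most $1/36$, and Chebyshev's inequality bounds the failure probability by $9/49$.

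With probability $1-o(1)$, uniformly in $u$, at least a third of the indices in $R$ have $u_i\le0$ and at least a third have $u_i\ge0$. If $\bar u$ is the mean of $u$ over $R$, then $\|P_Ru\|^2\ge|R|\bar u^2/3$ on this event. Hence
$$\sum_{i\in R}u_i^2=\|P_Ru\|^2+|R|\bar u^2\le4\|P_Ru\|^2 .$$
Given $R$, the variable $u^\top X$ is $\mathrm N(0,\|P_Ru\|^2)$. It follows that $\mathsf P(|u^\top X|\ge1/600)\ge0.74$ for large $q$.

Half-spaces in $\mathbb R^q$ have VC dimension $q+1$. The expected largest difference between their empirical and true probabilities is therefore at most $C\sqrt{q/t}$ (Vershynin, 2018, Theorem 8.3.23). For large $C_0$, this difference is at most $0.02$ with probability at least $1/2$. The event $|u^\top X|\ge1/600$ is a union of two disjoint half-spaces, so (G2) then holds for all $u$.

*Property (G3).* A coordinate $X_j$ vanishes unless $j\in R$. When $j\in R$ and $|R|\ge2$, it is conditionally normal with variance at least $1/2$. Thus
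$$\mathsf P(X_j\ne0)\le1/2,\qquad\mathsf P(|X_j|\ge\eta)\ge1/2-2^{-q}-\eta/\sqrt\pi .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of all the $|X_j|$ are within $q^{-1/3}$ of the true ones, except with probability $2q\exp(-2tq^{-2/3})=o(1)$. This gives (G3). All three properties therefore hold together with positive probability. ∎

### 4.2 Proof of Proposition 3.2

In this proof, $C$ depends only on $\delta,D,H$, and never on $\eta$ or $\xi$. We call the first $t$ coordinates *upper* and the others *lower*. A matrix $Z$ has at most $\min\{\|Z\|_*/y,\|Z\|_F^2/y^2\}$ singular values of size at least $y$. We use this fact repeatedly, together with Weyl's inequalities.

**Step 1: sparse vectors.** Let $G^+$ be the pseudoinverse of $G$, and put
$$L=\big(G^+,\ \delta^{-1}t^{-1/2}\bar e1_t^\top\big),\qquad Q=I-FL,\qquad U=LB,\qquad W=QB .$$
Then $LF=I$, $QF=0$ and $\|L\|,\|Q\|\le C$. Multiplying $BB^\top-FF^\top$ on both sides by these matrices gives
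$$\|UU^\top-I\|_F+\|WU^\top\|_F+\|WW^\top\|_F\le C . \tag{4.1}$$
In particular $\|U\|,\|W\|\le C$ and $\sum_b\|Qb\|^4\le\|W^\top W\|_F^2\le C$. By (G1) and $G^+=(G^\top G)^+G^\top$, together with the Cauchy–Schwarz inequality on the lower coordinates,
$$\|Lb\|^2\le C\big(q/t+\sqrt{\|b\|_0/t}\big)\|b\|^2 . \tag{4.2}$$

Call a column $b$ *dense* if $\|b\|_0>0.6t$. Every other column has a decomposition
$$b=a_bf_{j(b)}+r_b,\qquad\|r_b\|\le C\|Qb\| . \tag{4.3}$$
To see this, write $u=Lb=ae_j+a'\bar e+u'$ as in (G2), and note that $b=Fu+Qb$. The vector $b$ vanishes on at least $0.1t$ of the coordinates provided by (G2), so $\|u'\|\le C\|Qb\|$. Consequently
$$\|b-af_j-a'\delta x\|=\|Fu'+Qb\|\le C\|Qb\| .$$
Both $b$ and $f_j$ vanish on at least $0.3t$ lower coordinates. Hence $|a'|\le C\|Qb\|$, which proves (4.3). We fix one such decomposition for each column that is not dense.

**Step 2: proof of (i).** Call a column that is not dense *$\eta$-aligned* if $\|r_b\|\le\eta^2|a_b|$, and *$\eta$-minor* otherwise. Dense and $\eta$-aligned columns are called *$\eta$-major*.

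An $\eta$-aligned column can vanish on at most $\eta^2t$ of the coordinates where $|f_{j(b)}|\ge\eta/\sqrt t$. By (G3), it has at least $(1/2-3\eta)t$ nonzero upper entries.

An $\eta$-minor column satisfies $\|b\|\le C\eta^{-2}\|Qb\|$. By (4.2),
$$\sum_{b\ \eta\text{-minor}}\|Lb\|^2\le C\eta^{-4}\Big\{\frac qt\operatorname{tr}WW^\top+\Big(\frac{\|B\|_0}t\Big)^{1/2}\Big(\sum_b\|Qb\|^4\Big)^{1/2}\Big\}\le C\eta^{-4}\sqrt q,$$
since $\operatorname{tr}WW^\top\le C\sqrt t$ and $q\le t$. With (4.1), this yields
$$\sum_{b\ \eta\text{-major}}(Lb)(Lb)^\top=I+Z_\eta,\qquad\|Z_\eta\|_*\le C\eta^{-4}\sqrt q . \tag{4.4}$$
The rank of this matrix is at least $q-C\eta^{-4}\sqrt q$. There are at least that many $\eta$-major columns, which proves (i).

**Step 3: matching the columns.** Assume the hypothesis in (ii), with $\xi\le10^{-4}$ to be chosen. There are at least $(1-\xi)q$ columns that are $\xi$-major. Each contributes at least $(1/2-3\xi)t-1$ to $\sum_b(\|b\|_0-1)$. After subtracting $(1-\xi)q$ such contributions, at most $5\xi tq$ remains. Since $0.2t-1\ge t/6$, it follows that:

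* at most $(1+30\xi)q$ columns are $\xi$-major;
* at most $50\xi q$ columns are dense;
* at most $30\xi q$ columns are $0.1$-aligned but not $\xi$-aligned;
* the $\xi$-aligned columns have at most $5\xi tq$ nonzero lower entries in total.

Write the submatrix of $U$ formed by the $\xi$-aligned columns as $U_0+U_1$, where $U_0$ has columns $a_be_{j(b)}$ and $U_1$ has columns $Lr_b$. By (4.4) with $\eta=0.1$, this submatrix has at least $(1-80\xi)q-C\sqrt q$ singular values of size at least $0.9$. By (4.3) and the Cauchy–Schwarz inequality, $\|U_1\|_F^2\le C\sqrt q$. Thus $U_0$ has at least $(1-81\xi)q$ singular values of size at least $0.8$.

The matrix $U_0U_0^\top$ is diagonal, and $U_0$ has at most $(1+30\xi)q$ columns. Hence there is a set $\mathcal L$ of at least
$$2(1-81\xi)q-(1+30\xi)q=(1-192\xi)q$$
indices $j$, each of which belongs to exactly one $\xi$-aligned column, and that column satisfies
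$$b_j=a_jf_j+r_j,\qquad0.8\le|a_j|\le C .$$
Put $u_j=Lb_j=a_je_j+Lr_j$ and $U_{\mathcal L}=(u_j)_{j\in\mathcal L}$. At most $252\xi q$ other columns are $0.1$-major. Therefore
$$\operatorname{rank}\big(I+Z_{0.1}-U_{\mathcal L}U_{\mathcal L}^\top\big)\le252\xi q . \tag{4.5}$$

**Step 4: most residuals are of order $q^{-1/2}$.** So far we know only that $\sum_{j\in\mathcal L}\|r_j\|^2\le C\sqrt q$. We now find $\mathcal L'\subset\mathcal L$ with
$$|\mathcal L'|\ge0.9q,\qquad\sum_{j\in\mathcal L'}\|r_j\|^2\le C . \tag{4.6}$$

Let $z_j$ be the column of $I-U^\top U$ that corresponds to $b_j$. Then $Qb_j=Wz_j+WU^\top u_j$. By (4.1) and (4.3), there are numbers $y_j\ge0$ with
$$\|r_j\|^2\le C\|Wz_j\|^2+y_j,\qquad\sum_{j\in\mathcal L}y_j\le C . \tag{4.7}$$
The Gram matrix of the vectors $z_j$, $j\in\mathcal L$, is
$$\Gamma=I-U_{\mathcal L}^\top U_{\mathcal L}+Z',\qquad Z'=U_{\mathcal L}^\top(UU^\top-I)U_{\mathcal L},\qquad\|Z'\|_F\le C .$$
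Let $g=T_0/\sqrt q$ for a large constant $T_0\ge1$. The eigenvalues of $U_{\mathcal L}^\top U_{\mathcal L}$ are the $|\mathcal L|$ largest eigenvalues of $U_{\mathcal L}U_{\mathcal L}^\top$. So (4.4) and (4.5) give
$$\#\{i:\lambda_i(\Gamma)>g/2\}\le252\xi q+C\sqrt q/g+C/g^2\le252\xi q+Cq/T_0 . \tag{4.8}$$

Define
$$g_j=\max\{\Gamma_{jj},g\},\qquad\tilde\Gamma_{ij}=\Gamma_{ij}/\sqrt{g_ig_j},\qquad\Omega^2=\sum_{i\ne j}\tilde\Gamma_{ij}^2 .$$
The diagonal entries of $\tilde\Gamma$ are at most one, and therefore
$$\sum_j\frac{\|Wz_j\|^2}{g_j}=\Big\langle W^\top W,\sum_j\frac{z_jz_j^\top}{g_j}\Big\rangle\le C\|\tilde\Gamma\|_F\le C(\sqrt q+\Omega). \tag{4.9}$$
For $i\ne j$ we have $u_i^\top u_j=(Lr_i)^\top u_j+a_i(Lr_j)_i$. The squares of the first term sum over $j$ to at most $C\|r_i\|^2$. The squares of the second sum over $i$ to at most $C\|r_j\|^2$. Using (4.7) and (4.9), we obtain
$$\Omega^2\le\frac Cg\sum_j\frac{\|r_j\|^2}{g_j}+\frac C{g^2}\le\frac C{T_0}\big(q+\sqrt q\,\Omega\big).$$
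For large $T_0$, this implies $\Omega^2\le Cq/T_0\le q$.

Let $\mathcal I=\{j:\Gamma_{jj}>g\}$. The principal submatrix of $\tilde\Gamma$ on $\mathcal I$ has unit diagonal, so at least $|\mathcal I|-4\Omega^2$ of its eigenvalues exceed $1/2$. By the Courant–Fischer theorem, at least as many eigenvalues of $\Gamma$ exceed $g/2$. Now (4.8) gives
$$|\mathcal I|\le252\xi q+Cq/T_0 .$$
Fix $T_0$, depending only on $\delta,D,H$, so that the last term is at most $0.05q$. Then $\mathcal L'=\mathcal L\setminus\mathcal I$ has at least $0.9q$ elements. On this set $g_j=g$, so (4.7) and (4.9) prove (4.6).

**Step 5: proof of (ii).** Let $m_j$ be the number of nonzero lower entries of $b_j$. Then $r_j$ has at most $m_j+t/q$ nonzero lower entries. By Step 3 and (4.6),
$$\sum_{j\in\mathcal L'}|x^\top r_j|\le\sum_{j\in\mathcal L'}\sqrt{m_j/t+1/q}\;\|r_j\|\le C\sqrt{5\xi q+1}.$$
Since $x^\top f_j=\delta/\sqrt q$,
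$$\sqrt q\,\|B^\top x\|\ge\sum_{j\in\mathcal L'}|x^\top b_j|\ge0.72\,\delta\sqrt q-C\sqrt{5\xi q+1}.$$
The constant $C$ does not depend on $\xi$. For small $\xi$ and large $q$, the right side is at least $\delta\sqrt q/2$. ∎

## 5 Proofs for Section 2

Write $\Lambda=sk\log p=n\epsilon_n^2$ and $\hat\Sigma=n^{-1}\sum_iY_iY_i^\top$. All statements are for large $n$, uniformly over admissible $\nu$. We take $c_*\le1/8$.

### 5.1 Gaussian and posterior inequalities

For symmetric $Z$, put $\tilde Z=\Sigma^{1/2}Z\Sigma^{1/2}$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$\mathsf P_\Sigma\big(|\langle\hat\Sigma-\Sigma,Z\rangle|\ge y\big)\le2\exp\big(-cn\min\{y^2/\|\tilde Z\|_F^2,\ y/\|\tilde Z\|\}\big). \tag{5.1}$$
It also gives $\mathsf P(|\chi^2_m/m-1|\ge y)\le2e^{-cmy^2}$ for $y\le1$. Consequently, if $a>0$, $a_0\in[1,2]$, $y\le1$ and $|a-a_0|\ge2y$, then
$$\mathsf P\big(|a\chi^2_m/m-a_0|\le y\big)\le2e^{-cmy^2}, \tag{5.2}$$
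because the event forces $|\chi^2_m/m-1|\ge y/4$. Finally, suppose that $\|\Sigma_0\|\le2$, that $V$ has $m$ orthonormal columns and that $m+y\le n$. Then (Vershynin, 2018, Theorem 4.6.1)
$$\mathsf P_{\Sigma_0}\big(\|V^\top(\hat\Sigma-\Sigma_0)V\|>C\sqrt{(m+y)/n}\big)\le2e^{-y}. \tag{5.3}$$

The next lemma is the standard argument of Ghosal et al. (2000). The idea of applying it to a ball around the truth, in order to obtain a lower bound, is taken from Castillo (2008).

**Lemma 5.1.** *Let $\mathcal N$ be a set of parameters on which $\sigma^2\ge1$ and $\|\Sigma-\Sigma_0\|_F\le d\le1/2$. For every parameter set $\mathcal A$ and every data event $\mathcal E$,*
$$\mathsf E_{\Sigma_0}\Pi(\mathcal A\mid Y)\le\mathsf P_{\Sigma_0}(\mathcal E^c)+\frac2{nd^2}+\frac{e^{nd^2}}{\Pi(\mathcal N)}\int_{\mathcal A}\mathsf P_\Sigma(\mathcal E)\,d\Pi .$$

*Proof.* On $\mathcal N$ we have $\|\Sigma^{-1/2}(\Sigma_0-\Sigma)\Sigma^{-1/2}\|_F\le d$. Under $\Sigma_0$, the log-likelihood ratio of $\Sigma$ to $\Sigma_0$ therefore has mean at least $-nd^2/2$ and variance at most $nd^2/2$. By Jensen's and Chebyshev's inequalities, the integrated likelihood ratio is at least $\Pi(\mathcal N)e^{-nd^2}$, except with probability $2/(nd^2)$. Fubini's theorem evaluates the expectation of the numerator on $\mathcal E$. ∎

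**Lemma 5.2.** *Let $\Sigma_0\in\mathcal C(\zeta)$. Let $V_1$ be the range of $\Sigma_0-I$, and let $V_2\perp V_1$ also have dimension $k_0$. Let $\mathcal E$ be the event that the compression of $\hat\Sigma-\Sigma_0$ to $V_1\oplus V_2$ has norm at most $\zeta/4$. If the compression of $BB^\top$ has rank at most $k_0-u$ with $u\ge1$, then $\mathsf P_\Sigma(\mathcal E)\le2e^{-cun\zeta^2}$.*

*Proof.* Each $V_i$ contains a $u$-dimensional subspace annihilated by $B^\top$. On either subspace, the average eigenvalue of the compression of $\hat\Sigma$ has the law of $\sigma^2\chi^2_{nu}/(nu)$. On $\mathcal E$, the first average is at least $1+3\zeta/4$ and the second is at most $1+\zeta/4$. If $\sigma^2\le1+\zeta/2$, the first requires a relative deviation of at least $\zeta/6$. Otherwise the second does. ∎

### 5.2 Prior weights

Let $S$ be the set of the first $2t$ rows. Let $B_S$ be the restriction of $B$ to these rows with zero columns deleted, and let $K_S$ be its number of columns. Let $\rho\in(0,1)$ be the slab probability of the complement of $[-3,3]$, and put
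$$v_m=\int\theta^m(1-\rho\theta)^{p-m}\,d\nu .$$
The nonzero columns of $B$ form a Poisson process. Consider those whose support meets $S$ in a prescribed set of size $m\ge1$ and whose entries outside $S$ lie in $[-3,3]$. Their intensity is at most $v_m$.

**Lemma 5.3.** *For $1\le m\le s$ and $0\le i\le q$,*
$$\rho^{2s+1}v_m\le w_m\le v_m,\qquad v_1\le p^{-1/2},\qquad p^{-A}\le\frac{v_{m+1}}{v_m}\le p^{-1/2},\qquad\Pi(K_S\ge i)\le v_1^ie^{2\Lambda}.$$

*Proof.* Since $h$ is nonincreasing, the substitution $\phi=a\theta$ gives
$$\int\theta^m(1-a\theta)^{p-m}d\nu\le a^{-(m+s+1)}w_m\qquad(0<a\le1).$$
The choice $a=\rho$ proves the first claim. The choice $a=1/p$, $m=1$ gives $\mathsf EK_S\le s\int\theta\,d\nu\le esp^{s+2}w_1\le p^{2s}v_1$. As $K_S$ is Poisson, the last claim follows.

The inequality $p\rho\theta(1-\rho\theta)^{p-1}\le1-(1-\theta)^p$ gives $v_1\le s\log p/(\rho p)\le p^{-1/2}$.

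The ratio $v_{m+1}/v_m$ is the mean of $\theta/(1-\rho\theta)$ under the law proportional to $\theta^m(1-\rho\theta)^{p-m}d\nu$. Under this law, the density of $\rho\theta$ is a nonincreasing multiple of the $\mathrm{Beta}(m+s+1,p-m+1)$ density. Hence the ratio is at most $(m+s+1)/\{\rho(p-m)\}\le p^{-1/2}$.

By the Cauchy–Schwarz inequality, these ratios are nondecreasing in $m$. For $m=1$, the law above is an increasing multiple of $\theta(1-\theta)^{p-1}d\nu$. Condition 3 of Definition 1 then gives $v_2/v_1\ge p^{-A}$. ∎

With $\mu$ as in (3.1), put $N=n\mu^2=c_0^2\Lambda$. Define the cost of a column with $m$ entries by
$$\psi(m)=\log(v_1/v_m)+\tfrac m2\log(1/\mu).$$
We have $p^{-A/2}\le\mu\le1$. By Lemma 5.3, $0\le\psi(1)\le2A\log p$, and the increments of $\psi$ lie in $[\frac12\log p,\,2A\log p]$. Let $m_*=(1/2+o(1))t$ be the largest support size of a column of $F$, and put
$$\Psi=q\psi(m_*)\le A\Lambda .$$

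For $j\in\{q-1,q\}$, let $\mathcal N_j$ be the set of parameters such that:

* $B$ has exactly $j$ nonzero columns;
* in some order, they have the supports of $f_1,\dots,f_j$ and are entrywise within $\sqrt\mu/s^2$ of $\sqrt\mu f_1,\dots,\sqrt\mu f_j$;
* $1\le\sigma^2\le1+\mu/p$.

On $\mathcal N_j$ we have $\|\Sigma-\Sigma_*\|_F\le d_j\mu$, where
$$d_q=2\delta^2,\qquad d_{q-1}=4 .$$
The supports of the $f_l$ are distinct, so
$$\Pi(\mathcal N_j)\ge\frac{c\mu}p\,e^{-\mathsf EK^+}\prod_{l\le j}w_{\|f_l\|_0}\Big(\frac{c\sqrt\mu}{s^2}\Big)^{\|f_l\|_0}\ge v_1^j\exp(-\Psi-3sk\log s-2s\log p).$$
Here $sk\log s\le c_*\Lambda$ and $s\log p=o(\Lambda)$. If $c_*\le\delta^4c_0^2$, we conclude that
$$\Pi(\mathcal N_j)\ge v_1^j\exp(-\Psi-d_j^2N). \tag{5.4}$$

### 5.3 The main estimate

Put $E=B_SB_S^\top/\mu-\Phi$. For an absolute constant $M$ chosen below, define
$$\mathcal G_j=\big\{|\sigma^2-1|\le2\mu/s,\quad\|E\|_F\le Md_j,\quad\|B_S^\top x\|^2\ge\delta^2\mu/4\big\}.$$

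**Lemma 5.4.** *One can choose $M\ge1$, $\delta^2=1/(512M^2)$, $c_0$ and $c_*$ so that the following holds. There is an event $\mathcal E$, not depending on $\nu$, with $\mathsf P_{\Sigma_*}(\mathcal E)\to1$, on which $\|(\hat\Sigma-\Sigma_*)_{SS}\|\le\mu/16$. For $j\in\{q-1,q\}$ and $1\le i\le q$, it satisfies*
$$\int_{\{K_S\ge i\}\setminus\mathcal G_j}\mathsf P_\Sigma(\mathcal E)\,d\Pi\le v_1^i\exp(-\Psi-4d_j^2N).$$

*Proof.* The constants are fixed in the order $M,\delta,H,\xi,c_0,c_*$. We require $c_0\le1/10$, so that $5d_j^2N\le\Lambda$.

Call a parameter set *negligible* if its intersection with $\{K_S\ge i\}$ contributes $O(v_1^ie^{-\Psi-5d_j^2N})$ to the integral. A contribution of $O(v_1^ie^{-(A+1)\Lambda})$ is small enough. By Lemma 5.3, a set is therefore negligible if, on that set,
$$\mathsf P_\Sigma(\mathcal E)\le2e^{-(A+3)\Lambda}. \tag{5.5}$$
We discard a bounded number of negligible sets until only $\mathcal G_j$ is left. The event $\mathcal E$ is the intersection of the requirements imposed along the way.

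**Step 1: large entries.** Require all diagonal entries of $\hat\Sigma-\Sigma_*$ to lie in $[-1,1]$. This fails with probability at most $2pe^{-cn}\to0$. If $B$ has an entry outside $[-3,3]$, then (5.2) gives $\mathsf P_\Sigma(\mathcal E)\le2e^{-cn}$. Since $n\ge\Lambda/c_*^2$, this implies (5.5). From now on all entries of $B$ lie in $[-3,3]$.

**Step 2: the noise variance.** Given the zero pattern, the restriction in Step 1 has prior probability $(1-\rho)^{\|B\|_0}$. As $\sqrt p/\Lambda\to\infty$, we may discard $\|B\|_0\ge\sqrt p/2$.

Choose $\lceil\sqrt p/2\rceil$ disjoint groups of $\lfloor\sqrt p\rfloor$ rows outside $S$. Require the average diagonal entry of $\hat\Sigma$ over each group to be within $\mu/s$ of $1$. This fails with probability at most $p\exp(-cN\sqrt p/s^2)\to0$. The matrix $B$ vanishes on at least one group. If $|\sigma^2-1|>2\mu/s$, then (5.2) gives $\mathsf P_\Sigma(\mathcal E)\le2\exp(-cN\sqrt p/s^2)$, which implies (5.5). We may thus assume $|\sigma^2-1|\le2\mu/s$.

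**Step 3: the number of entries of $B_S$.** There are at most $(2s)^u$ sequences of nonempty subsets of $S$ with total size $u$. Consider one with sizes $m_1,\dots,m_K$, where $K\ge i$. The prior probability that it lists the column supports of $B_S$, and that the restriction in Step 1 holds, is at most
$$\prod_lv_{m_l}\le v_1^Kp^{-(u-K)/2}\le v_1^ip^{-(u-i)/2}.$$
Summing over all sequences with $u>Htq$ gives at most $v_1^ip^{-Htq/4}$. Since $tq\asymp sk$, we may assume $\|B_S\|_0\le Htq$ for a constant $H$ depending only on $A$.

**Step 4: spectral norm.** Require $\|(\hat\Sigma-\Sigma_*)_{SS}\|\le\mu/16$. By (5.3) and $s/n=o(\mu^2)$, this holds with probability tending to one. Put $\Delta=(\Sigma-\Sigma_*)_{SS}$. Applying (5.2) along an extreme eigenvector of $\Delta$ gives (5.5) whenever $\|\Delta\|>C'\epsilon_n$, for a suitable $C'=C'(A)$ and small $c_*$.

Let $\mathcal R$ be the set that remains after Steps 1–4. On $\mathcal R$,
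$$\|\Sigma_{SS}\|\le4,\qquad\|B_S\|^2\le(C'/c_0+3)\mu,\qquad\|\Delta/\mu-E\|_F\le2/\sqrt s .$$

**Step 5: Frobenius norm.** For a parameter in $\mathcal R$, round the entries of $B_S/\sqrt\mu$ to the grid $s^{-2}\mathbb Z$. Let $\bar E$ be the resulting version of $E$. Then $\|\bar E-E\|_F=o(1)$ uniformly. By the count in Step 3, $\bar E$ takes at most $s^{4Hsk}\le e^{4Hc_*\Lambda}$ values.

For each value with $\|\bar E\|_F\ge\delta^2$, require
$$|\langle(\hat\Sigma-\Sigma_*)_{SS},\bar E\rangle|\le\mu\|\bar E\|_F^2/4 .$$
By (5.1), some such requirement fails with probability at most $2\exp(4Hc_*\Lambda-c\delta^4N)$. This tends to zero for small $c_*$.

Suppose that $\|E\|_F\ge D$, where $2\delta^2\le D\le1/\mu$. Then $\|\bar E\|_F\ge D/2$ and $\langle\Delta,\bar E\rangle\ge\mu\|\bar E\|_F^2/2$. Applying (5.1) under $\Sigma$ gives
$$\mathsf P_\Sigma(\mathcal E)\le2e^{-c_1D^2N} \tag{5.6}$$
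with an absolute constant $c_1\le1$. We set
$$M=\sqrt{6/c_1},\qquad D_1=c_0^{-1}\sqrt{(A+3)/c_1}.$$
For small $c_*$ we have $D_1\le1/\mu$. By (5.5) and (5.6), we may discard $\|E\|_F>D_1$.

**Step 6: rigidity.** On $\mathcal R$, every entry of $B_S$ lies in an interval of slab probability $O(\sqrt\mu)$. Also $v_m\mu^{m/2}=v_1e^{-\psi(m)}$. Repeating the count in Step 3 gives, for every $y$,
$$\Pi\Big(\mathcal R,\ K_S\ge i,\ \sum_b\psi(\|b\|_0)\ge y\Big)\le v_1^i\exp(-y+2Hc_*\Lambda), \tag{5.7}$$
where $b$ runs over the columns of $B_S$.

Apply Proposition 3.2(i) to $B_S/\sqrt\mu$ with $D=D_1+1$. Select $\lceil(1-\eta)q\rceil$ columns with at least $m_-=\lceil(1/2-3\eta)t\rceil$ nonzero entries. For these use
$$\psi(m)\ge\psi(m_-)+\tfrac12(m-m_-)\log p,$$
and for the others use $\psi(m)\ge\frac12(m-1)\log p$. We have $(1-\eta)q\psi(m_-)\ge\Psi-CA\eta\Lambda$. Since $\eta$ is arbitrary,
$$\sum_b\psi(\|b\|_0)\ge\Psi+\frac{\log p}2\Big(\sum_b(\|b\|_0-1)-\frac{tq}2\Big)_+-o(\Lambda). \tag{5.8}$$

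By (5.6)–(5.8), the part with $Md_j<\|E\|_F\le D_1$ contributes at most
$$2v_1^i\exp\big(-\Psi-6d_j^2N+2Hc_*\Lambda+o(\Lambda)\big).$$
It is negligible for small $c_*$.

It remains to treat $\|E\|_F\le Md_j\le4M$ together with $\|B_S^\top x\|^2<\delta^2\mu/4$. Let $\xi=\xi(\delta,4M+1,H)$, which does not depend on $c_0$. By Proposition 3.2(ii), the positive part in (5.8) is at least $\xi tq$. By (5.7), this set contributes at most
$$v_1^i\exp\big(-\Psi-\xi\Lambda/(32C_0)+2Hc_*\Lambda+o(\Lambda)\big).$$
Choose $c_0$ with $80c_0^2\le\xi/(64C_0)$, and then take $c_*$ small. This last set is then negligible as well. ∎

In the next three proofs, $\underline c$ is a sufficiently small constant with $\underline c\le\delta^2c_0/16$. In particular, $\Sigma_*\in\mathcal C(\mu/4)\subset\mathcal C(\underline c\epsilon_n)$.

### 5.4 Proof of Theorem 2.1

Let $\mathcal A=\{\|\Sigma-\Sigma_*\|\le\delta^2\mu/16\}$. On $\mathcal A$, the $(q-1)$-th eigenvalue of $\Sigma_{SS}$ is at least $1+3\mu/16$, and the smallest is at most $1+\mu/16$. Since $\Sigma_{SS}=B_SB_S^\top+\sigma^2I$, this forces $K_S\ge q-1$. On $\mathcal G_{q-1}$, we have
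$$x^\top(\Sigma-\Sigma_*)_{SS}\,x\ge\delta^2\mu/4-2\mu/s>\delta^2\mu/16 .$$
Hence $\mathcal A\subset\{K_S\ge q-1\}\setminus\mathcal G_{q-1}$. Lemma 5.4 and (5.4), with $i=j=q-1$, give
$$\int_{\mathcal A}\mathsf P_\Sigma(\mathcal E)\,d\Pi\le e^{-48N}\,\Pi(\mathcal N_{q-1}).$$
The sets $\mathcal A$, $\mathcal E$ and $\mathcal N_{q-1}$ do not depend on $\nu$, so this inequality survives mixing over $\nu$. Lemma 5.1 with $d=4\mu$ completes the proof. ∎

### 5.5 Proof of Theorem 2.2

Here $k_0=q-1$ and $v_1\ge w_1\ge e^{-c_w\Lambda}$. We apply Lemma 5.1 with $\mathcal N_q$, $d=d_q\mu$ and the event of Lemma 5.4.

First use Lemma 5.2 with $\zeta=\mu/4$ and $V_2\subset\mathbb R^S$. Together with Lemma 5.3 and (5.4), it shows that for $u\ge2$ the set $\{K_S=q-u\}$ contributes at most
$$2\exp\{(A+3)\Lambda+uc_w\Lambda-2uc_2\Lambda\}$$
to the last term of Lemma 5.1. Here $c_2>0$ is an absolute multiple of $c_0^2$. Put $u_0=\lceil(A+4)/c_2\rceil$. If $c_w\le c_2$, the sum over $u>u_0$ is $O(e^{-\Lambda})$.

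By Lemma 5.4 and (5.4), the set $\{K_S\ge q-u_0\}\setminus\mathcal G_q$ contributes at most
$$v_1^{-u_0}e^{-2d_q^2N}\le\exp\{(u_0c_w-8\delta^4c_0^2)\Lambda\}.$$
This tends to zero for small $c_w$. Hence $\mathsf E_{\Sigma_*}\Pi(\mathcal G_q\mid Y)\to1$.

On $\mathcal G_q$ we have $\|E\|\le2M\delta^2$, so $\|E\|\le1/16$ and $16\|E\|^2\le\delta^2/8$. Let $z$ be a unit vector in the range of $\Phi$, and let $a_1^2+a_2^2=1$. Then
$$\frac{\|B_S^\top(a_1z+a_2x)\|^2}\mu\ge\Big(\frac14-\|E\|\Big)a_1^2-2\|E\|\,|a_1a_2|+\frac{\delta^2}4a_2^2\ge\frac{a_1^2}8+\frac{\delta^2a_2^2}8\ge\frac{\delta^2}8 .$$
These vectors form the unit sphere of a $q$-dimensional subspace. Therefore $\lambda_q(BB^\top)\ge\delta^2\mu/8$. ∎

### 5.6 Proof of Theorem 2.3

If $w_1\ge e^{-c_w\Lambda}$, Theorem 2.2 shows that the posterior under $\Sigma_*$ concentrates on $K^+\ge\operatorname{rank}B>k_0$.

Otherwise, take any $\Sigma_0$ in the class with one factor of eigenvalue $\zeta=\underline c\epsilon_n$. Apply Lemma 5.1 with $d=2\zeta$ and
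$$\mathcal N=\{B=0,\ 1\le\sigma^2\le1+\zeta/p\},\qquad\Pi(\mathcal N)\ge e^{-2s\log p}=e^{-o(\Lambda)} .$$
Let $\mathcal E$ require all diagonal entries of $\hat\Sigma-\Sigma_0$ to lie in $[-1,1]$. If $B$ has an entry outside $[-3,3]$, then $\mathsf P_\Sigma(\mathcal E)\le2e^{-\Lambda}$, as in Step 1 of Lemma 5.4. The prior probability that $B\ne0$ and all its entries lie in $[-3,3]$ is at most
$$pv_1\le p\rho^{-(2s+1)}w_1\le e^{-c_w\Lambda+o(\Lambda)} .$$
If $8\underline c^2\le\min\{c_w,1\}$, the posterior therefore concentrates on $B=0$, although $k_0=1$. ∎

### 5.7 Proof of Theorem 2.4

For $\mathrm{CIBP}(\gamma,1,\kappa)$ with $\gamma\le1$ and $\kappa=p^2$,
$$w_m=\gamma(\kappa+1)\frac{m!\,(p+\kappa-m)!}{(p+\kappa+1)!}.$$
It follows that $w_m\ge\gamma p^{-3m}$ and $\binom pmw_m\le\gamma p^{-m}$.

Write $\Sigma_0=I+B_0B_0^\top$, where $B_0$ has $k_0$ columns and vanishes outside a set of $s$ rows. Let $\mathcal N$ require $B$ to have exactly $k_0$ nonzero columns, each with this set as its support and entrywise within $\epsilon_n/p$ of the corresponding column of $B_0$. Let it also require $1\le\sigma^2\le1+\epsilon_n/p$. Then Lemma 5.1 applies with $d=\epsilon_n$, and
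$$\Pi(\mathcal N)\ge\frac{c\epsilon_n}p\,\frac{e^{-\gamma}}{k_0!}\big\{w_s(c\epsilon_n/p)^s\big\}^{k_0}\ge\gamma^{k_0}e^{-C_1\Lambda}$$
for some $C_1=C_1(A)$. The factor in front of the integral in Lemma 5.1 is thus at most $\gamma^{-k_0}e^{(C_1+1)\Lambda}$.

(i) Let $\gamma=1$. The exponential formula for Poisson processes gives
$$\mathsf E(p/2)^{\|B\|_0}\le\exp\Big(\sum_{m\ge1}2^{-m}\Big)=e .$$
Hence $\Pi(\|B\|_0>C_2sk)\le e^{-(C_1+2)\Lambda}$ for a suitable integer $C_2$.

Let $\mathcal E$ require $|z^\top(\hat\Sigma-\Sigma_0)z|\le C_3\epsilon_n$ for all unit vectors $z$ with $\|z\|_0\le(C_2+1)sk$. For large $C_3$ and small $c_*$, (5.3) and a union bound over supports give $\mathsf P_{\Sigma_0}(\mathcal E)\to1$.

If $\|B\|_0\le C_2sk$, then $\Sigma-\Sigma_0$ is the direct sum of a block of size at most $(C_2+1)sk$ and a multiple of the identity. Its norm is therefore attained at such a vector $z$. If this norm exceeds $2C_3\epsilon_n$, then (5.2) gives $\mathsf P_\Sigma(\mathcal E)\le2e^{-cC_3^2\Lambda}$. Taking $cC_3^2\ge C_1+2$ and $\overline C\ge2C_3$ proves (i).

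(ii) Let $C_\gamma=C_1+2$, so that $\gamma=e^{-C_\gamma\Lambda}$. Take the event of Lemma 5.2 with $\zeta=\overline C\epsilon_n$. Its probability tends to one by (5.3).

Since $\Pi(K^+\ge i)\le\gamma^i$, the set $\{K^+>k_0\}$ contributes at most $\gamma e^{(C_1+1)\Lambda}=e^{-\Lambda}$. By Lemma 5.2, the sets $\{K^+=k_0-u\}$ with $u\ge1$ contribute at most
$$\sum_{u\ge1}2\exp\big\{(C_1+1)\Lambda+uC_\gamma\Lambda-cu\overline C^2\Lambda\big\}.$$
This tends to zero for large $\overline C$. ∎

## 6 Conclusion

We showed that $\sqrt{sk\log p/n}$ is the best rate available to admissible Indian buffet priors, both for the covariance matrix and for the eigengap needed to count the factors. The CIBP attains it. Bounding the expected number of features does not, however, exclude superfluous factors, because a prior that charges for each loading separately may find it cheaper to keep a false factor than to remove it.

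The results are asymptotic in $k$ and the constants are not optimized, so they do not conflict with the four-factor simulation of Ohn (2022). They do not cover power-law IBPs, slabs that change with $n$, or CIBPs with $\alpha>s+1$.

## References

Bhattacharya, D. and Bhattacharya, S. (2026). Bayesian nonparametric factor analysis via marginalized Dirichlet process column clustering with spike-and-slab sparsity. arXiv:2609.34546.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161:781–815.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2:1281–1299.

Frühwirth-Schnatter, S., Hosszejni, D. and Lopes, H. F. (2025). Sparse Bayesian factor analysis when the number of factors is unknown (with discussion). *Bayesian Analysis*, 20(1):213–344.

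Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28(2):500–531.

Griffiths, T. L. and Ghahramani, Z. (2005). Infinite latent feature models and the Indian buffet process. In *Advances in Neural Information Processing Systems 18*, pages 475–482.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, 39(4):2164–2204.

Ohn, I. (2022). The convergent Indian buffet process. arXiv:2206.08002.

Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. *Bayesian Analysis*, 17(2):491–514.

Ohn, I., Lin, L. and Kim, Y. (2024). A Bayesian sparse factor model with adaptive posterior concentration. *Bayesian Analysis*, 19(4):1277–1301.

Pati, D., Bhattacharya, A., Pillai, N. S. and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *The Annals of Statistics*, 42(3):1102–1130.

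Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. In *Conference on Learning Theory*. arXiv:1206.5882.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, F., Xu, Y., Priebe, C. E. and Cape, J. (2019). Bayesian estimation of sparse spiked covariance matrices in high dimensions. arXiv:1808.07433.
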